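# The Exact Price of a Common Language in the Data Interaction Game

Claude

*Autonomous unpublished manuscript*

## Abstract

A database management system (DBMS) that learns from feedback has two goals. It should answer every user nearly as well as the best fixed interpretation of her queries. It should also lead a user who learns by Roth–Erev reinforcement to the best possible common language. We determine exactly when these goals are compatible. Let the DBMS be allowed regret of order $\sum_{t\le T}\varepsilon_t$. In games that admit a perfect language, the goals are compatible if and only if $\sum\varepsilon_t/t=\infty$. For all games with exact-match rewards the criterion is $\sum\varepsilon_t/(t\log\log t)=\infty$, and for arbitrary rewards it is $\sum\varepsilon_t/(t\log t)=\infty$. In particular, every algorithm with regret $O(T/\log^{1.01}T)$ has a positive probability of never establishing communication in a game with two intents and two queries. The lower bounds hold even if the DBMS knows the game. The matching algorithms see only queries and rewards, and do not know how fast the user learns.

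## 1 Introduction

A keyword query rarely determines the information need behind it. The DBMS must learn what queries mean from feedback, while the user learns which queries work. McCamish, Ghadakchi, Termehchy and Touri [15] model this process as a signaling game with identical interests. In a search log, they find that long-term user behavior is best described by the reinforcement model of Roth and Erev [17]. They propose a Roth–Erev rule for the DBMS and study the convergence of its payoff. They want the DBMS to perform well whether or not the user adapts, observe that the game has inefficient equilibria, and ask which equilibria emerge.

Behind this question is a design problem: can a DBMS serve all users well and still guarantee that a learning user ends at the *best* equilibrium? Each requirement is easy to meet alone. A bandit algorithm such as Exp3 [3] has regret $O(\sqrt T)$ against any user. A DBMS that knows an optimal language can insist on it until a Roth–Erev user gives in, but it serves a user who does not learn badly forever.

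We solve this problem over all DBMS algorithms. The two requirements can be met together, but only with nearly linear regret. Our contributions are the following.

- We formalize the requirements and state three exact criteria for their compatibility in Section 2.
- We bound the time that a Roth–Erev user needs to abandon a habit in Section 3. The user may learn on any polynomially slower time scale than the DBMS.
- We give two algorithms that attain the criteria in Section 4. *Lessons* moves the user along augmenting paths and reaches a perfect language almost surely whenever one exists. *Campaigns* reaches the global optimum for arbitrary rewards.
- We prove the matching impossibility results in Section 5. They also show that the rule of [15] is caught in inefficient equilibria on each of these time scales.

## 2 The Game-theoretic Framework

### 2.1 Intents, Queries and Strategies

There are $m$ intents, $n$ queries and $L$ results. Intent $i$ has prior probability $\pi_i>0$, and returning result $\ell$ for it earns the reward $r_{i\ell}\in[0,1]$. A *vocabulary* $G\subseteq[m]\times[n]$ lists the queries that can express each intent, at least one per intent. It is *complete* if $G=[m]\times[n]$.

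A user strategy $U$ is an $m\times n$ row-stochastic matrix supported on $G$. A DBMS strategy $D$ is an $n\times L$ row-stochastic matrix. A *decoder* is a map $d:[n]\to[L]$, which we identify with a pure DBMS strategy. The expected payoff is
$$u(U,D)=\langle y(U),D\rangle,\qquad y_{j\ell}(U)=\sum_i\pi_iU_{ij}r_{i\ell}.$$
The value of a decoder and the optimum of the game are
$$v(d)=\max_Uu(U,d)=\sum_i\pi_i\max_{j:(i,j)\in G}r_{i,d(j)},\qquad \mathrm{OPT}=\max_dv(d).$$

A game is *exact-match* if $L=m$ and $r_{i\ell}=\mathbf 1\{i=\ell\}$. In such a game $y_{ji}=\pi_iU_{ij}$. Query $j$ *serves* intent $i$ under $d$ if $d(j)=i$ and $(i,j)\in G$, and $v(d)$ is the total prior of the served intents. A *perfect language* is a decoder that serves every intent.

### 2.2 Interaction & Adaptation

In round $t=1,2,\dots$ the players hold strategies $U(t)$ and $D(t)$. These are measurable with respect to the history $\mathcal F_{t-1}$, which includes all private random choices made so far. An intent $i_t$ is drawn from $\pi$, a query $j_t$ from row $i_t$ of $U(t)$, and a result $\ell_t$ from row $j_t$ of $D(t)$. We write $y(t)=y(U(t))$ and $u(t)=u(U(t),D(t))$.

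A *DBMS rule* knows $n$ and $L$ and observes only $j_t$, $\ell_t$ and the reward. A *user* is any way of choosing $U(t)$ from the history.

A *Roth–Erev user* has weights $S_{ij}(t)$, initially positive on $G$ and zero elsewhere, and plays $U_{ij}=S_{ij}/\sum_{j'}S_{ij'}$. After round $t$ she tosses an independent coin, and with probability
$$\lambda_t=\lambda t^{\alpha-1},\qquad \lambda,\alpha\in(0,1],$$
she adds the reward to $S_{i_tj_t}$. The case $\lambda=\alpha=1$ is the classical model. If $\alpha<1$, she learns in only about $T^\alpha$ of the first $T$ rounds. This is the slow user of [15], except that her learning times are random, so the DBMS cannot predict them.

### 2.3 Safety & Teaching

The *regret* of the DBMS is
$$\mathrm{Reg}(T)=\max_d\sum_{t\le T}\big(u(U(t),d)-u(t)\big).$$
Let $\delta_t=(\log(t+8))^{-2}$. A *rate* is a nonincreasing sequence $\varepsilon_t\to0$ with $\delta_t\le\varepsilon_t\le1/2$. The floor $\delta_t$ lies on the convergent side of all three criteria below, and the impossibility results do not use it.

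A rule is *safe at rate $\varepsilon$* in a game if, for every user, there is a constant $C$ such that $\mathbb E\,\mathrm{Reg}(T)\le C\sum_{t\le T}\varepsilon_t$ for all $T$. It *teaches* in a game if $u(t)\to\mathrm{OPT}$ in probability for every Roth–Erev user.

**Table 1: Three classes of games and their weights.** The last two columns give examples of regret bounds, for any $\gamma>0$.

| $\nu$ | Class $\mathcal C_\nu$ | $w_\nu(t)$ | Attainable | Not attainable |
|---|---|---|---|---|
| 1 | exact-match, with a perfect language | $1$ | $\dfrac{T}{\log T\,\log\log T}$ | $\dfrac{T}{\log T\,(\log\log T)^{1+\gamma}}$ |
| 2 | exact-match | $\log\log t$ | $\dfrac{T}{\log T}$ | $\dfrac{T}{\log T\,(\log\log T)^{\gamma}}$ |
| 3 | all games | $\log t$ | $\dfrac{T}{\log\log T}$ | $\dfrac{T}{(\log\log T)^{1+\gamma}}$ |

**Theorem 2.1.** *Let $\nu\in\{1,2,3\}$ and let $\varepsilon$ be a rate. There is a DBMS rule that is safe at rate $\varepsilon$ and teaches in every game of $\mathcal C_\nu$ if and only if*
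$$\sum_{t\ge16}\frac{\varepsilon_t}{t\,w_\nu(t)}=\infty.\tag{1}$$

Sufficiency is proved in Theorems 4.6 and 4.8, and necessity in Theorem 5.6.

**Conventions.** *Epoch* $k$ is the set of rounds $I_k=[2^k,2^{k+1})$. We put $\omega_1(k)=1$, $\omega_2(k)=\lceil\log k\rceil$ and $\omega_3(k)=k$. For $k\ge4$ and $t\in I_k$, $w_\nu(t)$ is within constant factors of $\omega_\nu(k)$. In almost sure statements, the positive constants $c,C$ and those in $O(\cdot)$ may depend on the game, the user and the sample path, but never on time. The martingale results we use are standard [10].

## 3 The User's Learning Mechanism

The weights $S(t)$ can be recorded for any user, whether or not she acts on them. Put $S_i=\sum_jS_{ij}$ and $\hat U_{ij}=S_{ij}/S_i$, and let
$$g_{ij}(t)=\sum_\ell D_{j\ell}(t)r_{i\ell},\qquad b_{ij}(t)=\lambda_t\pi_iU_{ij}(t)g_{ij}(t),\qquad h_i(t)=\frac{\lambda_t\pi_i}{S_i(t)}.$$
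Then $b_{ij}$ is the conditional mean of the increment of $S_{ij}$. When $U(t)=\hat U(t)$, we have $b_{ij}/S_{ij}=h_ig_{ij}$. The first lemma is a standard device in the study of reinforced urns; compare [5, 13].

**Lemma 3.1.** *For every user and every DBMS, almost surely, for all $(i,j)\in G$:*

(a) $S_{ij}(t)=\sum_{s<t}b_{ij}(s)+o(t^\alpha)$. *In particular, $S_i(t)\le Ct^\alpha$ and $h_i(t)\ge c/t$.*

(b) $\log S_{ij}(t)=\sum_{s<t}b_{ij}(s)/S_{ij}(s)+O(1)$.

*Proof.* Drop the indices and let $\Delta_s=S(s+1)-S(s)\in[0,1]$. The martingale $\sum_s(\Delta_s-b(s))s^{-\alpha}$ has variance at most $\sum_s\lambda_ss^{-2\alpha}<\infty$. It converges, and Kronecker's lemma gives (a).

For (b), note the deterministic bound
$$\sum_s\frac{\Delta_s^2}{S(s)^2}\le\Big(1+\frac1{S(1)}\Big)\sum_s\Big(\frac1{S(s)}-\frac1{S(s+1)}\Big)\le\Big(1+\frac1{S(1)}\Big)\frac1{S(1)}.$$
It shows that $\log S(t)=\sum_{s<t}\Delta_s/S(s)+O(1)$. It also shows that the martingale $\sum_s(\Delta_s-b(s))/S(s)$ is bounded in $L^2$, and hence converges. ∎

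The next lemma bounds the time needed to abandon a worse query, regardless of the past.

**Lemma 3.2.** *For a Roth–Erev user, almost surely there is $C$ with the following property. Let $a\ge2$, $t\ge2a$, $\mu>0$, $\rho\in[0,1]$ and $(i,j^*),(i,j)\in G$. If $g_{ij^*}(s)\ge\mu$ for $a\le s<t$, then*
$$S_i(t)\ge\frac{\mu t^\alpha}{C\log t}.$$
*If also $g_{ij}(s)\le\rho\,g_{ij^*}(s)$ for these $s$, then*
$$U_{ij}(t)\le C\mu^{-1}\,(a\,t^{\rho-1})^\alpha\log t.$$

*Proof.* Let $H=\sum_{a\le s<t}h_i(s)g_{ij^*}(s)$. Lemma 3.1 gives $H\le\alpha\log t+O(1)$. Since $S_i$ is nondecreasing and $t\ge2a$, we also have $H\ge c\mu t^\alpha/S_i(t)$. This proves the first claim.

By Lemma 3.1(b), $\log S_{ij}(t)\le\log S_{ij}(a)+\rho H+O(1)$. Hence $S_{ij}(t)\le Ca^\alpha t^{\rho\alpha}$, and we divide by $S_i(t)$. ∎

Now consider an exact-match game. A reinforcement of $(i,j')$ changes $\hat U_{ij}$ by $(\mathbf 1\{j'=j\}-\hat U_{ij})/(S_i+1)$. So, as computed in [15], in a round with $U(t)=\hat U(t)$,
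$$\mathbb E\big[\hat U_{ij}(t+1)-\hat U_{ij}(t)\mid\mathcal F_{t-1}\big]=\frac{\lambda_t\pi_iU_{ij}}{S_i+1}\Big(D_{ji}-\sum_{j'}U_{ij'}D_{j'i}\Big).\tag{2}$$
Let $M_{ij}$ be the martingale part of $\hat U_{ij}$ in its Doob decomposition. The squared increments of $\hat U_{ij}$ sum to at most $\sum_{p\ge1}p^{-2}$. Thus $M_{ij}$ converges almost surely, for every user.

**Lemma 3.3.** *Consider an exact-match game with a Roth–Erev user, and suppose that every entry of $D(t)$ is at least $\delta_t/m$ for all $t$. Then, almost surely,*
$$\sup_{s,s'\ge t}|M_{ij}(s)-M_{ij}(s')|=O(t^{-\alpha/4}),\qquad\max_{|s-t|\le\lceil\sqrt t\rceil}|U_{ij}(s)-U_{ij}(t)|=O(t^{-\alpha/4}).$$

*Proof.* Lemma 3.2 with $a=2$ and $\mu=\delta_t/m$ gives $S_i(t)\ge ct^\alpha/\log^3t$. The martingale $\sum_tt^{\alpha/4}(M_{ij}(t+1)-M_{ij}(t))$ therefore has total conditional variance at most $\sum_tt^{\alpha/2}\lambda_t/S_i(t)^2<\infty$, so it converges. Summation by parts gives the first bound. The second follows because the drift (2) is $O(\log^3t/t)$. ∎

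## 4 Learning Algorithms for the DBMS

### 4.1 Guarding Against Arbitrary Users

Both algorithms compute a *proposal* $B(t)$, which is a DBMS strategy, and pass it to a guard. An algorithm may declare an epoch *exempt* before it begins. Fix exploration probabilities $\gamma_t\in[\delta_t,\varepsilon_t]$. As in [3], put
$$X_{j\ell}(t)=\mathbf 1\{j_t=j,\ \ell_t=\ell\}\,\frac{r_{i_t\ell_t}}{D_{j\ell}(t)},$$
so that $\mathbb E[X(t)\mid\mathcal F_{t-1}]=y(t)$. In epoch $k$ the guard works as follows.

a. It uses $\tilde B(t)=B(t)$ until an *alarm* sounds.

b. Unless the epoch is exempt, the alarm sounds after the first round $t\in I_k$ with
$$\max_d\sum_{s=2^k}^t\langle X(s),d-B(s)\rangle>\beta_k:=(2n+4)\sum_{s\in I_k}\varepsilon_s.$$

c. For the rest of that epoch, row $j$ of $\tilde B(t)$ is chosen by a fresh copy of Hedge [12] with gains $X_{j\cdot}(t)$.

d. In every round it plays $D_{j\ell}(t)=(1-\gamma_t)\tilde B_{j\ell}(t)+\gamma_t/L$.

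Recall that Hedge, tuned for $N$ rounds and gains in $[0,K]$, has regret $O(K\sqrt{N\log L})$ on every sequence of at most $N$ gain vectors.

**Lemma 4.1.** *The following hold for every user.*

(a) *For all $T$, $\mathrm{Reg}(T)\le N(T)+C\sum_{t\le T}\varepsilon_t+Z$. Here $N(T)$ counts the rounds up to $T$ in exempt epochs, $C$ is deterministic, and $\mathbb EZ<\infty$.*

(b) *Almost surely, for all large $k$, no alarm sounds after round $t\in I_k$ if*
$$\max_d\langle y(s),d-B(s)\rangle\le(2n+2)\varepsilon_s\quad\text{for }2^k\le s\le t.\tag{3}$$

*Proof.* In epoch $k$, the matrix $X(t)$ has at most one nonzero entry, of size at most $L/\delta_t=O(k^2)$. Call the epoch *irregular* if, for some $d$, some partial sum of $\langle X(s)-y(s),d-\tilde B(s)\rangle$ over the epoch exceeds $2^{2k/3}$ in absolute value. By Azuma's inequality this has probability $O(2^k\exp(-c2^{k/3}/k^4))$, with deterministic constants. So the total length $Z$ of the irregular epochs has finite mean.

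On any initial segment of a regular, non-exempt epoch, and for every $d$,
$$\sum_s\langle y(s),d-\tilde B(s)\rangle\le\beta_k+O(k^2)+O(k^22^{k/2})+2^{2k/3}=O(\beta_k),$$
because $\beta_k\ge c2^k/k^2$. Exploration costs at most $\varepsilon_t$ in round $t$, and any round costs at most $1$. Since $\sum_{t\le2T}\varepsilon_t\le2\sum_{t\le T}\varepsilon_t$, part (a) follows.

Almost surely all late epochs are regular. In such an epoch, (3) bounds the monitored sum by $(2n+2)\sum_{s\in I_k}\varepsilon_s+2^{2k/3}<\beta_k$. This proves (b). ∎

### 4.2 Lessons

In this subsection and the next, the game is exact-match. The idea is to free a redundant query by answering it slightly worse than a synonym. As the user's traffic on that query falls, the same regret pays for a stronger push.

A query is *spare* under $d$ if it serves no intent, or if the intent it serves is also served by another query. A *chain* of length $p$ is a sequence $j_1,i_1,\dots,j_p,i_p$ such that:

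- $j_1$ is spare and $i_p$ is unserved;
- $(i_a,j_a)\in G$ for all $a$;
- $j_{a+1}$ serves $i_a$ for all $a<p$.

**Lemma 4.2.** *A decoder with no chain serves the largest possible number of intents. If $j_1,i_1,\dots$ is a shortest chain, then $d(j_1)\ne i_1$. Setting $d(j_1)=i_1$ either increases $v(d)$, or preserves $v(d)$ and leaves a shorter chain.*

*Proof.* Match each served intent to one query that serves it. All unmatched queries are spare. By Berge's theorem [6], a matching that is not maximum has an augmenting path, and such a path is a chain.

Changing $d$ at a spare query keeps every served intent served. If $p=1$, then $i_1$ is unserved, so $d(j_1)\neq i_1$ and the change increases $v$.

Let $p>1$. By minimality, $j_2,\dots,j_p$ are not spare. So they differ from $j_1$, and $d(j_1)\ne i_1$. After the change the served intents are the same and $j_2$ is spare. Thus $j_2,i_2,\dots,j_p,i_p$ is a chain. ∎

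The algorithm *Lessons* uses the guard with $\gamma_t=\varepsilon_t$ and no exempt epochs. It stores a decoder $d$, initially arbitrary, a time $\tau$, initially $1$, and at most one active *lesson* $(j,i)$. It also stores the set $\hat G\subseteq G$ of pairs $(\ell_s,j_s)$ that have earned a reward. Let $\hat y(t)$ be the average of $X(s)$ over $t-\lceil\sqrt t\rceil\le s<t$, with $X(s)=0$ for $s<1$. In round $t$ it does the following.

a. *Completion.* If a lesson $(j,i)$ is active and $\hat y_{j,d(j)}\le\delta_t^2$, set $d(j)=i$.

b. *Repair.* For every $j$ with $\max_\ell\hat y_{j\ell}>\hat y_{j,d(j)}+\delta_t$, set $d(j)$ to a maximizing $\ell$.

c. If a completion or a repair has just occurred, or $\hat G$ grew in the previous round, end any active lesson and set $\tau=t$.

d. If no lesson is active, $t\ge\tau^2$, and $d$ has a chain in the vocabulary $\hat G$, take a shortest one and start the lesson $(j_1,i_1)$.

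e. Propose $d$, with one exception. If a lesson $(j,i)$ is active, answer $j$ by $i$ with probability
$$\theta_t=\min\{1/4,\ \varepsilon_t/\hat y_{j,d(j)}(t)\},$$
where $\varepsilon_t/0=\infty$, and by $d(j)$ otherwise.

### 4.3 Analysis of Lessons

Assume that $\sum\varepsilon_t/t=\infty$, and fix a Roth–Erev user. Let $\eta_t=t^{-\alpha/5}$, which is eventually smaller than any fixed power of $\delta_t$. Almost surely, three facts hold for all large $t$.

**(F1)** *$\hat G=G$.* A pair $(i,j)\in G$ earns a reward in round $t$ with conditional probability at least $\pi_iS_{ij}(1)\varepsilon_t/(m(S_i(1)+t))$. These numbers have infinite sum, so the conditional Borel–Cantelli lemma applies.

**(F2)** *Every entry of $\hat y(t)-y(t)$, and every oscillation of an $M_{ij}$ after time $t$, is at most $\eta_t$ in absolute value.* By Azuma's inequality and the Borel–Cantelli lemma, the window average of $X-y$ is $o(t^{-1/5})$. The rest is Lemma 3.3.

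**(F3)** *$\tilde B(t)=B(t)$.* After step b, (F2) gives $y_{j\ell}-y_{j,d(j)}\le\delta_t+2\eta_t\le2\varepsilon_t$ for all $j,\ell$. A lesson costs at most $\theta_ty_{j,d(j)}\le\varepsilon_t+\eta_t\le2\varepsilon_t$. So (3) holds, and Lemma 4.1(b) applies.

We now argue on a fixed sample path. *Late* means beyond a sufficiently large finite time. A round is *quiet* if no lesson is active in step e. Let $W=\sum_jy_{j,d(j)}(t)$ be the payoff of the current decoder, so that $W\le v(d)$. By (F2), a late repair of $j$ in round $s$ raises $y_{j,d(j)}$, and hence $W$, by at least $\delta_s/2$.

**Lemma 4.3.** *Let $a$ be late and let rounds $a,\dots,t-1$ be quiet. Consider the period from just before step b of round $a$ to just after step b of round $t$. In this period each query is repaired fewer than $m$ times, and between any two moments $W$ falls by at most $nm\eta_a$.*

*Proof.* In a quiet round, $D_{j\ell}$ equals $1-\varepsilon_t+\varepsilon_t/m$ if $\ell=d(j)$, and $\varepsilon_t/m$ otherwise. By (2), the drift of $y_{j\ell}$ is nonnegative in the first case and nonpositive in the second. Consider any interval of the period that starts at or after time $s$. By (F2), $y_{j\ell}$ falls by at most $\eta_s$ if $d(j)=\ell$ throughout the interval, and rises by at most $\eta_s$ if $d(j)\ne\ell$ throughout.

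Suppose that an intent $\ell$ is removed from query $j$ in round $s$ and restored in round $s'$, with $s'$ minimal. Then $j$ is repaired fewer than $m$ times in $[s,s')$. Just before the repair at $s'$, we therefore have
$$y_{j,d(j)}(s')\ge y_{j\ell}(s)+\delta_s/2-m\eta_s>y_{j\ell}(s)+\eta_s\ge y_{j\ell}(s').$$
This is impossible, since a repair raises $y_{j,d(j)}$.

So no intent is restored, and $d(j)$ has at most $m$ intervals of constancy. In each of them $y_{j,d(j)}$ falls by at most $\eta_a$. Summing over $j$ gives the bound on $W$. ∎

**Lemma 4.4.** *Let $a$ be late and $t\ge a^2$. Suppose that no completion or repair occurs in rounds $a+1,\dots,t-1$, and let $d$ be the decoder in these rounds. Then $u(U(t),d)\ge v(d)-\delta_t^2$.*

*Proof.* At most one lesson is active during $[a,t)$, and its query is spare. So every served intent $i$ is served by a query $j^*$ other than that of the lesson, and $g_{ij^*}\ge1-\varepsilon_a$. If $d(j)\ne i$, then $g_{ij}\le1/4+\varepsilon_a\le g_{ij^*}/3$. Lemma 3.2 gives $U_{ij}(t)\le Ct^{-\alpha/6}\log t$. Finally, $v(d)-u(U(t),d)$ is the sum of $\pi_iU_{ij}(t)$ over these pairs. ∎

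The next lemma shows that the divergence of $\sum\varepsilon_t/t$ is enough to pay for a lesson.

**Lemma 4.5.** *Every lesson ends.*

*Proof.* Suppose that $(j,i)$ stays active forever, and let $i'=d(j)\neq i$. By step c, the lesson was chosen when $\hat G=G$. By step a, $\hat y_{ji'}(t)>\delta_t^2$ for all late $t$, so $(i',j)\in G$. Since $j$ is spare, another query $j'$ serves $i'$. For late $t$,
$$g_{i'j'}(t)-g_{i'j}(t)=(1-\varepsilon_t)\theta_t\ge\theta_t/2.$$
Let $A_t=\sum_{s<t}\theta_s/s$, where the sum runs over the late rounds of the lesson. Lemma 3.1 gives $U_{i'j}(t)\le S_{i'j}(t)/S_{i'j'}(t)\le Ce^{-cA_t}$. With (F2),
$$\delta_t^2<\hat y_{ji'}(t)\le2y_{ji'}(t)\le Ce^{-cA_t}.\tag{4}$$

Call round $t$ *capped* if $\theta_t=1/4$. By (4), $A_t=O(\log\log t)$. So the sum of $1/s$ over the capped rounds before $t$ is $O(\log\log t)$. In an uncapped round, (4) gives
$$\frac{\varepsilon_t}{t}=\frac{\theta_t\,\hat y_{ji'}(t)}{t}\le Ce^{-cA_t}(A_{t+1}-A_t).$$
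The increments of $A_t$ lie in $[0,1]$, so the right side is summable. Thus $\sum\varepsilon_t/t$ converges over the uncapped rounds.

Let $T_p=\lfloor\exp(2^p)\rfloor$. The sum of $1/t$ over $(T_p,T_{p+1}]$ is $2^p+O(1)$, and the capped rounds contribute only $O(p)$ to it. Since $\varepsilon$ is nonincreasing, it follows that $\sum_p2^p\varepsilon_{T_{p+1}}<\infty$. But the interval $(T_{p+1},T_{p+2}]$ contributes $O(2^p\varepsilon_{T_{p+1}})$ to $\sum_t\varepsilon_t/t$. So that series converges, a contradiction. ∎

**Theorem 4.6.** *Let $\sum\varepsilon_t/t=\infty$. In every exact-match game, Lessons is safe at rate $\varepsilon$, and its regret bound also holds almost surely. Against every Roth–Erev user, almost surely, its decoder is eventually a fixed $d$ that serves the largest possible number of intents, and $u(t)\to v(d)$. In particular, $u(t)\to1$ almost surely whenever a perfect language exists.*

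*Proof.* The regret bounds are Lemma 4.1(a). We show that there are finitely many lessons.

Consider a late lesson with decoder $d$ that ends in round $t$. Suppose that the next lesson starts in round $t'$ with decoder $d'$. Rounds $t,\dots,t'-1$ are quiet. By step d and Lemma 4.4, $W\ge v(d)-\delta_t^2$ at the start of round $t$. A completion lowers $W$ by at most $\delta_t^2+\eta_t$ and does not lower the value of the decoder. So $W\ge v(d)-3\delta_t^2$ just before step b.

Suppose that a repair occurs in $[t,t']$, and let $s$ be the first round with one. We claim that $W\ge v(d)-\delta_s/4$ just before it.

- If $s\le t^2$, this follows from Lemma 4.3 and $\delta_s\ge\delta_t/4$.
- If $s>t^2$, it follows from Lemma 4.4 with $a=t$.

The repair then gives $W\ge v(d)+\delta_s/4$. Applying Lemma 4.3 from round $s$, we obtain
$$v(d')\ge v(d)+\delta_s/4-nm\eta_s>v(d).$$

If no repair occurs, $d'$ arises from $d$ by the completion alone, and Lemma 4.2 applies. Thus, from one late lesson to the next, either the value increases, or it stays the same and the shortest chain gets shorter. There are finitely many decoders, so there are finitely many lessons.

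By Lemma 4.5, all late rounds are quiet. By Lemma 4.3, the decoder is eventually a fixed $d$. It has no chain, since otherwise step d would start a lesson. Lemmas 4.2 and 4.4, together with $\varepsilon_t\to0$, finish the proof. ∎

### 4.4 Campaigns

In the larger classes, an improvement may require the user to leave a query that she strictly prefers. Our second algorithm retrains her completely, at rare random times.

Let $\nu\in\{2,3\}$, write $\omega=\omega_\nu$, and assume (1). A *stage* with integer parameter $K$ that begins at epoch $k$ lasts $K\omega(k)$ epochs. A *slot* consists of $L^n+1$ consecutive stages with the same parameter. Divide the epochs $k\ge4$ into consecutive slots $[k_p,k_{p+1})$, and let $q_p=\varepsilon_{2^{k_{p+1}}}$. Start with $K=1$. Increase $K$ by one whenever the numbers $q_p$ of the slots with the current parameter have summed to at least $1$.

Every value of $K$ is eventually left. Indeed, a stage multiplies $k$ by at most $1+K$, so for fixed $K$ we have $k_{p+1}-k_p\le C_K\omega(k_p)$. Slot $p$ then contributes at most $C'_Kq_{p-1}$ to the divergent series (1). Hence $K\to\infty$ and $\sum_pq_p=\infty$.

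The algorithm *Campaigns* uses the guard with $\gamma_t=\delta_t$. It stores an *incumbent* decoder, initially arbitrary.

a. At the start of slot $p$, with probability $q_p$ and independently of the past, declare the slot a *campaign*. Its epochs are exempt.

b. In the first $L^n$ stages of a campaign, propose each decoder in turn. Score it by the average reward in the last epoch of its stage.

c. Make a decoder with the highest score the incumbent, and propose it in the last stage.

d. Outside campaigns, propose the incumbent.

### 4.5 Analysis of Campaigns

**Lemma 4.7.** *For every game in $\mathcal C_\nu$ and every Roth–Erev user there is $K_0$ such that the following holds almost surely, for all large $k$ and all decoders $d$. If $\tilde B(s)=d$ for $2^k\le s<t$, and $t\ge2^{k+K_0\omega(k)}$, then $u(U(t),d)\ge v(d)-\delta_t$.*

*Proof.* Put $a=2^k$. Fix $i$, and let $j^*$ maximize $r_{i,d(j)}$ over $(i,j)\in G$. It suffices to show that $U_{ij}(t)=o(\delta_t)$ for every $(i,j)\in G$ with $r_{i,d(j)}<r_{i,d(j^*)}$. For such $j$ and large $a$, Lemma 3.2 applies with $\mu>0$ and $\rho<1$ that depend only on the game.

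For $\nu=3$, take $K_0\ge2/(1-\rho)$. Then $a\,t^{\rho-1}\le t^{-(1-\rho)/2}$, which is enough.

For $\nu=2$, we may take $\rho=2\delta_a$. If $t\ge a^2$, then $a\,t^{\rho-1}\le t^{-1/4}$, which is again enough. If $t<a^2$, then $t^\rho$ is bounded, $\log t\le2k$, and $a/t\le k^{-K_0\log2}$. For $K_0\ge5/\alpha$ we get
$$U_{ij}(t)\le Ck^{1-\alpha K_0\log2}=o(k^{-2})=o(\delta_t).\qquad∎$$

**Theorem 4.8.** *Let $\nu\in\{2,3\}$ and assume (1). Campaigns is safe at rate $\varepsilon$ and teaches in every game of $\mathcal C_\nu$.*

*Proof.* A round $t$ of slot $p$ lies in a campaign with probability $q_p\le\varepsilon_t$. So $\mathbb EN(T)\le\sum_{t\le T}\varepsilon_t$, and Lemma 4.1(a) gives safety.

Since $\sum q_p=\infty$, almost surely there are infinitely many campaigns. In a late campaign, $K>K_0+1$. By Lemma 4.7, $|u(t)-v(d)|\le2\delta_t$ throughout the epoch in which $d$ is scored. By the strong law for bounded martingale differences, the score of $d$ is $v(d)+o(1)$. Every late campaign therefore selects an optimal decoder $d^*$.

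We now argue by induction over the rounds between this campaign and the next. If no alarm has sounded since the campaign, we apply Lemma 4.7 from the start of its last stage and obtain $u(U(t),d^*)\ge\mathrm{OPT}-\delta_t$. No decoder earns more than $\mathrm{OPT}$, so (3) holds, and no alarm sounds after round $t$.

Thus, almost surely, $u(t)\ge\mathrm{OPT}-2\delta_t$ in every late round outside campaigns. Round $t$ lies in a campaign with probability at most $\varepsilon_t\to0$. Hence $u(t)\to\mathrm{OPT}$ in probability. ∎

## 5 Equilibrium Analysis

We now show that smaller regret makes inefficient equilibria permanent. In this section the DBMS may know the game, the parameters of the Roth–Erev user, and the entire history.

### 5.1 Traps

A *trap* consists of a decoder $d$, a user strategy $U^*$, a set $A$ of intents and a number $0<\kappa\le1/(2n)$, such that every user strategy in
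$$\mathcal N=\{U:\ |U_{ij}-U^*_{ij}|\le\kappa\ \text{ for all }i\in A,\ j\in[n]\}$$
satisfies $y_{j,d(j)}(U)\ge y_{j\ell}(U)+\kappa$ for all $j$ and all $\ell\ne d(j)$.

The trap *captures* a user if, with positive probability, $U(t)\in\mathcal N$ for all large $t$. On that event, $u(t)\le v(d)$ for all large $t$. So a rule does not teach if a trap with $v(d)<\mathrm{OPT}$ captures some Roth–Erev user.

Fix a trap and a Roth–Erev user. We test the safety of the DBMS on a single other user, the *impostor*. She has the same initial weights and updates them in the same way, but she has two modes. When *honest* she plays $\hat U(t)$, and when *scripted* she plays $U^*$. She starts in the scripted mode, and at the start of each round she switches:

- from scripted to honest if $|\hat U_{ij}(t)-U^*_{ij}|\le\kappa/(2n)$ for all $i\in A$ and all $j$;
- from honest to scripted if $\hat U(t)\notin\mathcal N$.

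Her strategy is always in $\mathcal N$.

**Lemma 5.1.** *If the impostor is almost surely honest in all but finitely many rounds, then the trap captures the Roth–Erev user.*

*Proof.* There is a deterministic $T$ such that, with positive probability, the impostor is honest from round $T$ on. Let $Q$ be the law of the game for the user who acts as the impostor before round $T$ and plays $\hat U(t)$ from then on. This user agrees with the impostor until the first scripted round $t\ge T$. Hence $Q(\hat U(t)\in\mathcal N\text{ for all }t\ge T)>0$.

With respect to the law for the Roth–Erev user, $Q$ has the density $\prod_{t<T}U_{i_tj_t}(t)/\hat U_{i_tj_t}(t)$, which is well defined because $\hat U>0$ on $G$. So the same event has positive probability for the Roth–Erev user. ∎

From now on the DBMS faces the impostor. We measure its deviation from $d$ by
$$x_t=\sum_j\big(1-D_{j,d(j)}(t)\big),\qquad\xi_k=2^{-k}\sum_{t\in I_k}x_t.$$
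Since $U(t)\in\mathcal N$,
$$\mathrm{Reg}(T)\ge\sum_{t\le T}\big(u(U(t),d)-u(t)\big)\ge\kappa\sum_{t\le T}x_t.\tag{5}$$

**Lemma 5.2.** *If the DBMS is safe at rate $\varepsilon$ and the series in (1) converges, then $\sum_{k\ge4}\xi_k/\omega_\nu(k)<\infty$ almost surely.*

*Proof.* By (5), $\mathbb E\xi_k\le C2^{-k}\sum_{t<2^{k+1}}\varepsilon_t$. Exchanging the order of summation gives
$$\sum_{k\ge4}\frac{\mathbb E\xi_k}{\omega_\nu(k)}\le C+C\sum_{t\ge16}\frac{\varepsilon_t}{t\,w_\nu(t)}<\infty.\qquad∎$$

### 5.2 Pooling Equilibria

Consider an exact-match game with complete vocabulary. Let $d$ have range $A\ne[m]$, put $n_i=|d^{-1}(i)|$, and suppose that
$$\pi_i/n_i>\pi_\ell\quad\text{for all }i\in A,\ \ell\notin A.\tag{6}$$
For $i\in A$, let row $i$ of $U^*$ be uniform on $d^{-1}(i)$. The other rows are arbitrary.

This is a trap for small $\kappa$. Indeed, let $U\in\mathcal N$ and $d(j)=i$. Then $y_{ji}\ge\pi_i(1/n_i-\kappa)$, whereas $y_{j\ell}\le\kappa$ for $\ell\in A\setminus\{i\}$ and $y_{j\ell}\le\pi_\ell$ for $\ell\notin A$.

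**Lemma 5.3.** *If $\sum_k\xi_k<\infty$ almost surely, this trap captures the Roth–Erev user.*

*Proof.* We have $\sum_tx_t/t<\infty$, so Kronecker's lemma gives $\sum_{s<t}\lambda_sx_s=o(t^\alpha)$. If $d(j)=i$, then $U_{ij}(t)\ge1/(2n)$ and $D_{ji}(t)\ge1-x_t$. By Lemma 3.1(a), $S_i(t)\ge ct^\alpha$ for $i\in A$. Therefore
$$\sum_th_i(t)x_t<\infty\quad\text{for }i\in A.\tag{7}$$

Every scripted phase ends. Otherwise Lemma 3.1(a) would give $S_{ij}(t)=\pi_iU^*_{ij}\lambda t^\alpha/\alpha+o(t^\alpha)$ for $i\in A$. These rows of $\hat U$ would converge to those of $U^*$, and the impostor would turn honest.

Next consider an honest phase that ends. If every entry with $d(j)=i$ satisfied $\hat U_{ij}\ge U^*_{ij}-\kappa/n$ at its end, the row sums would force $\hat U\in\mathcal N$. So one such entry falls by at least $\kappa/(2n)$ during the phase. By (2), its drift in honest rounds is at least $-h_ix_t$. By (7) and the convergence of $M_{ij}$, such a fall happens only finitely often.

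The impostor is thus eventually honest, and Lemma 5.1 applies. ∎

**Example 1.** Take $m=n=2$ and $\pi=(3/4,1/4)$, and let $d$ answer both queries by intent 1. Then (6) holds, and $v(d)=3/4<1=\mathrm{OPT}$. In this trap the DBMS does no better than by ignoring the query.

The loss of coverage can be much larger. Let $m=n$, with the Zipf prior $\pi_i\propto1/i$. Condition (6) holds with $A=[k]$, $k<n$, whenever $1\le n_i\le\lfloor k/i\rfloor$. Since $\sum_{i\le k}\lfloor k/i\rfloor\sim k\log k$, there are traps that serve only $O(n/\log n)$ intents.

### 5.3 Inefficient Matchings

**Example 2.** Consider the exact-match game with two queries, prior $\pi=(1/2,1/3,1/6)$, and vocabulary $G=\{(1,1),(1,2),(2,1),(3,2)\}$. Let $d(1)=1$, $d(2)=3$, $U^*_{11}=1$, $A=\{1\}$ and $\kappa=1/10$. This is a trap with $v(d)=2/3$. Moving intent 1 to query 2 would make room for intent 2, so $\mathrm{OPT}=5/6$.

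Here the DBMS could speed up the user by withholding rewards, which keeps $S_1$ small. The proof shows that it cannot afford to do so for long enough.

**Lemma 5.4.** *Suppose that, almost surely, $\sum_{k\ge4}\xi_k/\log k<\infty$ or $\xi_k\to0$. Then the trap of Example 2 captures the Roth–Erev user.*

*Proof.* By Lemma 5.1, it suffices to show that $\hat U_{12}(t)\to0$. In both modes $b_{12}/S_{12}\le h_1x_t$, so
$$\log S_{12}(t)\le\sum_{s<t}h_1(s)x_s+O(1).\tag{8}$$
Call epoch $k$ *good* if $\xi_k\le1/2$. We have $U_{11}\ge9/10$ and $D_{11}\ge\max\{0,1-x_t\}$. By Lemma 3.1(a), $S_1(2^{k+1})\ge c2^{\alpha k}$ for every late good epoch $k$.

Suppose that $\sum\xi_k/\log k<\infty$. Kronecker's lemma gives $\sum_{k'\le k}\xi_{k'}=o(\log k)$. So only $o(\log k)$ of the first $k$ epochs fail to be good. Using the last good epoch before $k$, we get $S_1(t)\ge c2^{\alpha k}/\sqrt k$ for $t\in I_k$. Hence $h_1(t)\le C2^{-k}\sqrt k$, and (8) gives
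$$\log S_{12}(t)\le C\sqrt k\sum_{k'\le k}\xi_{k'}+O(1)=o(k).$$

Suppose instead that $\xi_k\to0$. Then all late epochs are good, so $S_1(t)\ge ct^\alpha$. Now (8) gives $\log S_{12}(t)\le C\sum_{k'\le k}\xi_{k'}+O(1)=o(k)$.

In both cases $S_{12}(t)/S_1(t)\to0$. ∎

### 5.4 Strict Nash Equilibria

Suppose that all rewards are positive, and let $(U^*,d)$ be a strict Nash equilibrium. Then $U^*$ sends each intent $i$ to a single query $j(i)$. For some $\Delta>0$, we have $r_{i,d(j)}\le r_{i,d(j(i))}-\Delta$ for all $(i,j)\in G$ with $j\neq j(i)$. Also, $d(j)$ is the unique maximizer of $y_{j\ell}(U^*)$ over $\ell$. By continuity, we obtain a trap with $A=[m]$ and small $\kappa$.

**Lemma 5.5.** *If $\sum_{k\ge4}\xi_k/k<\infty$ almost surely, this trap captures the Roth–Erev user.*

*Proof.* Since all rewards are positive, Lemma 3.1(a) gives $c/t\le h_i(t)\le C/t$. Kronecker's lemma gives $\sum_{k'\le k}\xi_{k'}=o(k)$, so $\sum_{s<t}x_s/s=o(\log t)$.

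Let $(i,j)\in G$ with $j\ne j^*:=j(i)$. In every round,
$$\frac{b_{ij}}{S_{ij}}-\frac{b_{ij^*}}{S_{ij^*}}\le h_i(g_{ij}-g_{ij^*})\le h_i(x_t-\Delta).$$
The first inequality is an equality in honest rounds. In scripted rounds it holds because $b_{ij}=0$ and $b_{ij^*}/S_{ij^*}\ge h_ig_{ij^*}$. By Lemma 3.1(b),
$$\log\frac{S_{ij}(t)}{S_{ij^*}(t)}\le-c\Delta\log t+o(\log t).$$
So $\hat U(t)\to U^*$, and Lemma 5.1 applies. ∎

**Example 3.** We shift the rewards of an example in [15]. Take three equally likely intents, three results, two queries and the complete vocabulary. Let $r=(1+r')/4$, where $r'_{11}=1$, $r'_{22}=2$, $r'_{23}=0.1$, $r'_{33}=3$, and all other entries of $r'$ are zero.

Let $d(1)=3$ and $d(2)=1$. Let intent 1 use query 2, and let intents 2 and 3 use query 1. This is a strict Nash equilibrium with $v(d)=7.1/12$. The decoder that returns results 3 and 2 has value $8/12$.

### 5.5 Consequences for Learning Rules

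**Theorem 5.6.** *Suppose that the series in (1) converges. In the game of Example $\nu$, which belongs to $\mathcal C_\nu$, let the DBMS be safe at rate $\varepsilon$. Then, for every Roth–Erev user, with positive probability $u(t)\le v(d)<\mathrm{OPT}$ for all large $t$.*

*Proof.* Combine Lemma 5.2 with Lemma 5.3, 5.4 or 5.5. ∎

This completes the proof of Theorem 2.1. The regret bound of Lessons holds almost surely, whereas that of Campaigns holds only in expectation. This difference cannot be removed.

**Corollary 5.7.** *No rule that guarantees $\limsup_T\mathrm{Reg}(T)/T\le0$ almost surely against every user teaches in the game of Example 2.*

*Proof.* By (5), $\xi_k\to0$ almost surely. Apply Lemma 5.4. ∎

Finally, consider the rule of [15]. It keeps positive weights $R_{j\ell}$, plays $D_{j\ell}=R_{j\ell}/R_j$ with $R_j=\sum_\ell R_{j\ell}$, and adds each reward to $R_{j_t\ell_t}$.

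**Corollary 5.8.** *Under this rule, every trap of Sections 5.2–5.4 captures every Roth–Erev user.*

*Proof.* Apply the proof of Lemma 3.1(b) to $R$. Against the impostor, for $\ell\ne d(j)$,
$$\log\frac{R_{j\ell}(t)}{R_{j,d(j)}(t)}=\sum_{s<t}\frac{y_{j\ell}(s)-y_{j,d(j)}(s)}{R_j(s)}+O(1)\le-\kappa\log t+O(1),$$
because $R_j(s)\le R_j(1)+s$. So $x_t=O(t^{-\kappa})$ and $\sum_k\xi_k<\infty$ almost surely. Lemmas 5.3–5.5 apply. ∎

## 6 Related Work

**Reinforcement in signaling games.** Argiento, Pemantle, Skyrms and Volkov [1] prove that two Roth–Erev players reach perfect signaling with two equally likely states and two signals. Hu, Skyrms and Tarrès [14] show that larger games with equally likely states have inefficient limits with positive probability. Corollary 5.8 is a counterpart of their result for unequal priors, general rewards and slow users. Other work changes the dynamics of both players, through forgetting [4], evolution with mutation [11] or first-order methods [18]. These papers analyze specified dynamics. Theorem 2.1 fixes only the user and ranges over every algorithm for the other player.

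**Teaching and steering.** Powers and Shoham [16] ask for algorithms that are optimal against a target class of opponents and secure against all others. Our two requirements follow that pattern, with regret in place of the security level and the global optimum in place of a best response. Deng, Schneider and Sivan [9] and Schipper [19] show that a player can lead a learner to a Stackelberg outcome, with no constraint on the leader's own regret. Zhang et al. [20] steer learners by payments. Arunachaleswaran, Collina and Schneider [2] design algorithms against opponents who respond optimally. Strategic teaching by human subjects is studied in [8].

The closest work on the algorithmic side is that of Brown, Schneider and Vodrahalli [7]. They construct *pairs* of algorithms that reach a prescribed equilibrium while each keeps regret $O(T^c)$, with $c<1$, against arbitrary opponents. Theorem 5.6 shows that this fails when one member of the pair is a Roth–Erev learner.

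**Borrowed techniques.** Following a plan and falling back on a safe algorithm is an idea from [7, 16]. Holding a strategy until a learner responds to it is used in [7, 9]. The reward estimates come from [3], and the augmenting paths from [6]. Lemma 5.1 is a change of measure of the kind familiar from bandit lower bounds. To our knowledge, the three criteria, the analysis of Lessons and the lower bounds over all DBMS rules are new.

## 7 Conclusion

A DBMS can have vanishing average regret against every user and still lead a Roth–Erev user to the best common language. We determined the exact regret this requires in three classes of games. It is about $T/\log T$ for exact-match rewards and about $T/\log\log T$ for general rewards. Thus the usual regret guarantees of bandit algorithms themselves imply a risk of permanent miscommunication.

Our results are asymptotic. We give no bound on the time at which the optimal language is reached, and Campaigns examines all $L^n$ decoders. The best trade-off over a finite horizon, when a small probability of failure is allowed, remains open.
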